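\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\rd}{\mathrm d}
\newcommand{\rw}{\mathrm w}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
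\newtheorem{example}[theorem]{Example}

\title{Weighted Chernoff Information without Factorisation:\\[2pt]
A Necessary and Sufficient Condition\\ for the Optimal Loss Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kelbert and Kalimulina showed that, when a context weight factorises over the
observations, the weighted Chernoff information is the exponent of the optimal
total loss in binary testing. We determine how far this extends. To an arbitrary
weight $\varphi_n$ we attach an isoperimetric quantity, its barrier
$\cB(\varphi_n)$, which vanishes for factorised weights. If one observation can
change the weight by at most a bounded factor, then
\[
L_n^*=\exp\{-nD^{\rw}_{C,n}+o(n)\}
\]
holds for all uniformly overlapping product hypotheses if and only if
$\cB(\varphi_n)=o(n)$. Here $D^{\rw}_{C,n}$ is the weighted Chernoff information
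per observation. Sufficiency comes from a finite-$n$ inequality that holds for
every weight, with no moment condition on the log-likelihood ratio. Necessity
comes from a localisation result: after a suitable product tilt, any
exponentially narrow bottleneck is close to a half-space. We apply the criterion
to pair interactions on graphs, to weak interactions of any order, and to
weights that depend on a sample mean.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Independent observations $X_1,\dots,X_n$ take values in a Polish space $\cX$ with
at least two points, and one has to choose between
\[
H_0:\ X_1^n\sim\bP_1\otimes\dots\otimes\bP_n
\qquad\text{and}\qquad
H_1:\ X_1^n\sim\bQ_1\otimes\dots\otimes\bQ_n .
\]
The marginals may depend on $n$. We write $p_i,q_i$ for their densities with
respect to a probability measure $\mu$, and put $p(x)=\prod_ip_i(x_i)$,
$q(x)=\prod_iq_i(x_i)$. A wrong decision at the sample $x$ costs $\varphi_n(x)$,
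where the \emph{weight} $\varphi_n:\cX^n\to[0,\infty)$ is a Borel function. We
always suppose that $\varphi_np$ and $\varphi_nq$ are integrable. Pointwise
minimisation shows that the least sum of the weighted type-I and type-II losses
is
\begin{equation}\label{eq:loss}
L_n^*=\int\varphi_n\min\{p,q\}\,\rd\mu^{\otimes n};
\end{equation}
see \cite[Proposition~2.1]{KK}. The weighted affinities and the weighted Chernoff
information per observation are
\begin{equation}\label{eq:affinity}
\rho_n(\alpha)=\int\varphi_n\,p^\alpha q^{1-\alpha}\,\rd\mu^{\otimes n},\qquad
\rho_n=\inf_{0<\alpha<1}\rho_n(\alpha),\qquad
D^{\rw}_{C,n}=-\frac1n\ln\rho_n .
\end{equation}
Chernoff's bound $L_n^*\le\rho_n$ is always valid. The question is when it is
exponentially tight, that is, when
\begin{equation}\label{eq:main}
L_n^*=\exp\{-nD^{\rw}_{C,n}+o(n)\},\qquad n\to\infty.
\end{equation}

The main theorem of Kelbert and Kalimulina \cite[Theorem~3.1]{KK} gives
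\eqref{eq:main} for i.i.d.\ observations and a factorised weight
$\varphi_n(x)=\prod_i\varphi(x_i)$, assuming positive densities and a moment
condition on the log-likelihood ratio. In that case $D^{\rw}_{C,n}$ does not
depend on $n$. Their first open problem concerns weights that do not factorise,
in particular pair interactions and functions of a sample mean. For such weights
\eqref{eq:main} can fail. We characterise its validity within the following
class, in which no symmetry, stationarity or locality is imposed.

\begin{assumption}[Bounded sensitivity]\label{ass:sens}
The weights are positive, and there is $b<\infty$, independent of $n$, such that
$|\ln\varphi_n(x)-\ln\varphi_n(x')|\le b$ whenever $x$ and $x'$ differ in one
coordinate. We then say that $\varphi_n$ has \emph{sensitivity} $b$.
\end{assumption}

A sequence of hypotheses is \emph{uniformly overlapping} if
$\inf_{n,i}\int\min\{p_i,q_i\}\,\rd\mu>0$. This includes every fixed i.i.d.\
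pair $\bP,\bQ$ that is not mutually singular.

\subsection{Main Result}

The \emph{barrier} $\cB(\varphi_n)$ is the logarithm of the best constant in the
Efron--Stein inequality for sets, taken over all measures of the form
$\varphi_n\times(\text{product measure})$; see Definition~\ref{def:barrier}. It
depends on the weight alone. Under Assumption~\ref{ass:sens},
Theorem~\ref{thm:iff} states that
\begin{equation}\label{eq:iff}
\text{\eqref{eq:main} holds for all uniformly overlapping hypotheses}
\iff \cB(\varphi_n)=o(n).
\end{equation}
For every weight and every $n$, Theorem~\ref{thm:bound} gives
\begin{equation}\label{eq:bound}
\frac{\kappa_n}{4n}\,e^{-\cB(\varphi_n)}\,\rho_n\ \le\ L_n^*\ \le\ \rho_n .
\end{equation}
Here $\kappa_n$ measures the overlap of the hypotheses in a single coordinate.
It is bounded away from zero in the setting of \cite{KK} and in that of
\eqref{eq:iff}.

The hypotheses constructed for the necessity part of \eqref{eq:iff} are not, in
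general, identically distributed. For the weights of Sections~\ref{sec:graphs}
and~\ref{sec:mean}, we also obtain necessary and sufficient conditions within
the i.i.d.\ model.

\subsection{Contributions}

We list separately what is new, to our knowledge, and what is borrowed.
\begin{itemize}
\item[(N1)] The characterisation \eqref{eq:iff}, and the localisation result
behind it (Proposition~\ref{prop:loc}).
\item[(N2)] The inequality \eqref{eq:bound} for non-factorised weights. The
coefficient of $\cB(\varphi_n)$ in it is optimal (Example~\ref{ex:CW}).
\item[(N3)] A description of the bounded-degree graphs on which \eqref{eq:main}
holds for all bounded pair interactions: they are those of sublinear cutwidth
(Proposition~\ref{prop:graph}).
\item[(A1)] The barrier is a form of the conductance \cite{LS} of the Gibbs
sampler. Our upper estimates for it follow Holley and Stroock \cite{HS}, Berger,
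Kenyon, Mossel and Peres \cite{BKMP}, and Wu \cite{Wu}. Reduction to finitely
supported marginals goes back to Hoeffding \cite{Hoe}.
\item[(A2)] Reducing isoperimetry to one direction is the idea of the
localisation method of Kannan, Lov\'asz and Simonovits \cite{KLS}. Our Gaussian
perturbation is modelled on Eldan's stochastic localisation \cite{El}, which
Eldan, Koehler and Zeitouni \cite{EKZ} used to decompose Ising models into
rank-one models. The doubling of variables is borrowed from the theory of
viscosity solutions \cite{CIL}.
\end{itemize}

\subsection{Related Work}

For product measures, Chernoff's theorem \cite{Ch} has been refined by
finite-sample converses \cite{SGB,ZL} and by exact prefactors \cite{BR}. Recent
refinements for i.i.d.\ quantum states appear in \cite{CL,NBHWX}. For correlated
systems on a chain, Hiai, Mosonyi and Ogawa \cite{HMO} obtain the Chernoff
exponent from differentiability of the limiting cumulant function or from
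factorisation inequalities. Cuneo, Jak\v si\'c, Pillet and Shirikyan \cite{CJPS}
obtain it from decoupling conditions on shift spaces. These are sufficient
conditions.

For weights of mean-field type, large deviation principles \cite{ES,LW,BDM} lead
to variational formulas. There a failure of \eqref{eq:main} reflects a non-convex
rate function, as in the non-equivalence of ensembles \cite{EHT}. A general
weight has no such rate function. The theory of spectral independence \cite{ALO}
controls conductance through covariances, so a narrow bottleneck forces a large
covariance after some conditioning. A large variance of a linear statistic does
not, however, contradict \eqref{eq:main}. For that one needs an exponentially
deep gap in its distribution, and Proposition~\ref{prop:loc} produces one.

\subsection{Structure of the Paper}

The barrier and the local overlap are defined in Section~\ref{sec:setup}. Both
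theorems are proved in Section~\ref{sec:asymptotics}. Three families of weights
are treated in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions}
lists some remaining questions.

\section{Problem Set-Up and the Barrier of a Weight}\label{sec:setup}

\subsection{The Barrier and Its Reduction to Cubes}

Write $x_{-j}$ for $x$ with its $j$th coordinate deleted. For a finite measure
$\gamma$ on $\cX^n$ and a Borel set $A$, let
\[
V(\gamma,A)=\inf_{c\in[0,1]}\int(\one_A-c)^2\,\rd\gamma
=\frac{\gamma(A)\gamma(A^c)}{\gamma(\cX^n)},\qquad
V_j(\gamma,A)=\inf_{c_j}\int\big(\one_A-c_j(x_{-j})\big)^2\,\rd\gamma .
\]
Here $c_j$ ranges over Borel functions with values in $[0,1]$, and $0/0=0$. Both
quantities are monotone and homogeneous of degree one in $\gamma$. For a
probability measure they are the variance of $\one_A$ and its mean conditional
variance given $x_{-j}$.

\begin{definition}[Barrier]\label{def:barrier}
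The barrier of a weight $\varphi$ on $\cX^n$ is $\cB(\varphi)=\ln C$, where
$C\ge1$ is the least constant such that
\begin{equation}\label{eq:ES}
V(\varphi r,A)\le C\sum_{j=1}^nV_j(\varphi r,A)
\end{equation}
for all Borel sets $A$ and all products $r=r_1\otimes\dots\otimes r_n$ of finite
measures with $\int\varphi\,\rd r<\infty$. If there is no such constant,
$\cB(\varphi)=\infty$.
\end{definition}

A \emph{cube} is a product of $n$ two-point subsets of $\cX$. We identify it
with $\Omega=\{-1,1\}^n$, and call two of its points an \emph{edge} if they
differ in one coordinate. For $\gamma$ carried by a cube,
\begin{equation}\label{eq:edges}
\sum_jV_j(\gamma,A)=\sum_{\substack{\text{edges }\{x,x'\}\\x\in A,\ x'\notin A}}
\frac{\gamma(x)\gamma(x')}{\gamma(x)+\gamma(x')}.
\end{equation}

\begin{lemma}[Reduction to cubes]\label{lem:cube}
The barrier is unchanged if \eqref{eq:ES} is required only for product measures
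whose support is a cube.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:ES} holds for these measures. By continuity of
\eqref{eq:edges}, it holds whenever each $r_i$ is carried by at most two points.
We use induction on the number of factors that are not of this kind.

Let $r_i$ be such a factor and keep the others fixed. Let $Z_0,Z_1$ be the
$\varphi r$-masses of $A,A^c$; we may assume that both are positive. Let
$z_0(y),z_1(y)$ be the same masses with $r_i$ replaced by $\delta_y$. They are
finite for $r_i$-a.e.\ $y$. The function $f=Z_1z_0-Z_0z_1$ has $r_i$-integral
zero. With $M=\int f^+\rd r_i$,
\[
r_i=\int_{f(y)=0}\delta_y\,r_i(\rd y)
+\frac1M\iint_{f(y)>0>f(y')}\big(|f(y')|\delta_y+f(y)\delta_{y'}\big)\,
r_i(\rd y)r_i(\rd y'),
\]
the second term being absent if $M=0$. This represents $\varphi r$ as an integral
of measures $\gamma$ to which the induction hypothesis applies. For each of them,
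$(\gamma(A),\gamma(A^c))$ is proportional to $(Z_0,Z_1)$. Hence the values
$V(\gamma,A)$ integrate to $V(\varphi r,A)$. For fixed $c_1,\dots,c_n$, integrate
the inequality
$V(\gamma,A)\le C\sum_j\int(\one_A-c_j)^2\rd\gamma$, and then minimise over the
$c_j$.
\end{proof}

\begin{lemma}[Elementary properties]\label{lem:basic}
\begin{itemize}
\item[(a)] For Borel $f_i:\cX\to[0,\infty)$, we have
$\cB\big(\varphi\prod_if_i(x_i)\big)\le\cB(\varphi)$. Factorised weights have
barrier zero.
\item[(b)] If $1\le\psi\le e^K$ on $\cX^n$, then
$\cB(\varphi\psi)\le\cB(\varphi)+K$.
\end{itemize}
\end{lemma}

\begin{proof}
On a cube the $f_i$ can be absorbed into the $r_i$, and $\cB(1)=0$ by the
Efron--Stein inequality. Part (b) follows from monotonicity and homogeneity of
$V$ and $V_j$.
\end{proof}

\subsection{Local Overlap}

Let $\int_j$ denote integration over $x_j$ with respect to $\mu$, the other
coordinates being fixed.

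\begin{definition}[Local overlap]\label{def:kappa}
The local overlap $\kappa_n$ is the largest $\kappa\in[0,1]$ such that, for all
$j$ and all $\alpha\in(0,1)$,
\[
\int_j\varphi_np^\alpha q^{1-\alpha}\ \ge\
\kappa\Big(\int_j\varphi_np\Big)^\alpha\Big(\int_j\varphi_nq\Big)^{1-\alpha}
\qquad\text{for a.e.\ }x_{-j}.
\]
\end{definition}

\begin{lemma}[Lower bound on the overlap]\label{lem:kappa}
Let $\varphi_n=\psi\prod_if_i(x_i)$, where $\psi$ has sensitivity $b$. Suppose
that $f_ip_i$ and $f_iq_i$ can be normalised to probability densities $p_i^*$ and
$q_i^*$. Then
\[
\kappa_n\ge e^{-b}\min_i\int\min\{p_i^*,q_i^*\}\,\rd\mu .
\]
\end{lemma}

\begin{proof}
For fixed $x_{-j}$, the function $\psi$ takes values in an interval $[c,ce^b]$.
The factors with $i\ne j$ are the same on both sides of the inequality in
Definition~\ref{def:kappa}. It remains to use
$(p_j^*)^\alpha(q_j^*)^{1-\alpha}\ge\min\{p_j^*,q_j^*\}$.
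\end{proof}

\section{Asymptotics and Localisation}\label{sec:asymptotics}

\subsection{Asymptotics of the Optimal Loss}

\begin{theorem}[Two-sided bound for an arbitrary weight]\label{thm:bound}
The inequalities \eqref{eq:bound} hold for every $n\ge1$, every weight, and all
product hypotheses for which $\varphi_np$ and $\varphi_nq$ are integrable.
\end{theorem}

\begin{proof}
The upper bound follows from $\min\{p,q\}\le p^\alpha q^{1-\alpha}$. For the
lower bound, assume that $\kappa_n,\rho_n>0$ and $\cB(\varphi_n)<\infty$. Let
$A=\{p>q\}$ and
$\gamma_\alpha=\varphi_np^\alpha q^{1-\alpha}\mu^{\otimes n}$.

Fix $j$ and $x_{-j}$. For $E\in\{A,A^c\}$, let $P_E,Q_E,R_E$ be the integrals
$\int_j$ of $\varphi_np\one_E$, $\varphi_nq\one_E$ and
$\varphi_np^\alpha q^{1-\alpha}\one_E$. For a.e.\ $x_{-j}$, H\"older's inequality
and Definition~\ref{def:kappa} give
\[
R_AR_{A^c}\le\big(P_A^\alpha Q_{A^c}^{1-\alpha}\big)
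\big(P_{A^c}^\alpha Q_A^{1-\alpha}\big)
\le\frac{R_A+R_{A^c}}{\kappa_n}\,(P_{A^c}+Q_A).
\]
The last bracket equals $\int_j\varphi_n\min\{p,q\}$. Taking
$c_j=R_A/(R_A+R_{A^c})$ in the definition of $V_j$, we obtain
\[
V_j(\gamma_\alpha,A)\le\int\frac{R_AR_{A^c}}{R_A+R_{A^c}}\,\rd\mu^{\otimes(n-1)}
\le\frac{L_n^*}{\kappa_n}.
\]
Since $\gamma_\alpha$ is $\varphi_n$ times a product of finite measures, it
follows that
\[
V(\gamma_\alpha,A)\le ne^{\cB(\varphi_n)}L_n^*/\kappa_n .
\]
If $\gamma_\alpha(A)=\gamma_\alpha(A^c)$ for some $\alpha\in(0,1)$, the left side
equals $\rho_n(\alpha)/4\ge\rho_n/4$, and we are done.

Otherwise the difference of these masses has constant sign, because it is
continuous in $\alpha$ by dominated convergence. If it is positive, then
$\gamma_\alpha(A)\ge\rho_n/2$ for all $\alpha$. Letting $\alpha\downarrow0$ gives
$\rho_n/2\le\int_A\varphi_nq\le L_n^*$. If it is negative, letting
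$\alpha\uparrow1$ gives $\rho_n/2\le\int_{A^c}\varphi_np\le L_n^*$.
\end{proof}

\begin{remark}[Factorised weights]
In the setting of \cite[Theorem~3.1]{KK}, Lemmas~\ref{lem:basic}
and~\ref{lem:kappa} give $\cB(\varphi_n)=0$ and $\inf_n\kappa_n>0$. That theorem
is thus a special case of Theorem~\ref{thm:bound}. Its moment condition is not
needed, and its remainder is $O(\ln n)$.
\end{remark}

\begin{remark}[Dependent observations]
The product form of $p$ and $q$ was used only to apply \eqref{eq:ES}. The bound
\eqref{eq:bound} therefore holds for arbitrary joint densities, with
$\sup_{0<\alpha<1}\cB(\varphi_np^\alpha q^{1-\alpha})$ in place of
$\cB(\varphi_n)$.
\end{remark}

\begin{theorem}[Necessary and sufficient condition]\label{thm:iff}
Under Assumption~\ref{ass:sens}, the following are equivalent.
\begin{itemize}
\item[(i)] $\cB(\varphi_n)=o(n)$.
\item[(ii)] The asymptotic \eqref{eq:main} holds for every uniformly overlapping
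sequence of product hypotheses.
\item[(iii)] It holds whenever $\bP_i$ and $\bQ_i$ have a common two-point
support, on which $|\ln(p_i/q_i)|$ is bounded uniformly in $i$ and $n$.
\end{itemize}
\end{theorem}

The proof is completed in Section~\ref{sec:completion}. Its main ingredient is
the next proposition.

\subsection{Localisation of a Bottleneck to a Half-Space}

On $\bR^n$ we use the normalised inner product
$\ip uv=\frac1n\sum_iu_iv_i$ and its norm $\|\cdot\|$. Thus points of $\Omega$
have norm one. Given a cube and a \emph{field} $u\in\bR^n$, let $\pi_u$ be the
probability measure on $\Omega$ proportional to $\varphi(x)e^{n\ip ux}$. Up to
normalisation, these are the measures $\varphi r$ of Lemma~\ref{lem:cube}.

\begin{proposition}[Localisation]\label{prop:loc}
For $\eps\in(0,1]$ and $b<\infty$ there are $\tau,c>0$ and $n_0$ with the
following property. Let $n\ge n_0$, and let $\varphi$ be a weight on $\cX^n$ with
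sensitivity $b$ and $\cB(\varphi)\ge5\eps n$. Then there are a cube, a measure
$\pi$ of the form $\pi_u$, and vectors $e,m\in[-1,1]^n$ such that
$\ell(x)=\ip e{x-m}$ satisfies
\begin{equation}\label{eq:gap}
\pi(\ell\ge\tau)\ge\tfrac13,\qquad\pi(\ell\le-\tau)\ge\tfrac13,\qquad
\pi(|\ell|<\tau)\le e^{-cn}.
\end{equation}
\end{proposition}

We shall choose a field that nearly maximises a penalised depth of the
bottleneck. If its two sides were not separated by a hyperplane, a small Gaussian
perturbation of the field would increase this quantity.

\begin{proof}
Put
\[
\delta=\frac{\eps^2e^{-b}}{120},\qquad R_1=\frac{\delta^2}{32},\qquad
R_2=\frac{\delta^2R_1}{256},\qquad\tau=\frac{\delta^2R_2}{128}.
\]
The number $t\in(0,\eps)$ will be taken small in terms of $\eps$ and $b$, and
then $n_0$ large in terms of $\eps,b,t$. Constants in $O(\cdot)$ depend only on
$\eps$ and $b$. The symbol $\bE$ without a subscript refers to a vector $\xi$ of
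$n$ independent standard normal variables. For non-empty $E\subset\Omega$, let
\[
F_E(u)=\frac1n\ln\sum_{x\in E}\varphi(x)e^{n\ip ux}.
\]
The gradient of $F_E$ with respect to $\ip\cdot\cdot$ is the mean of
$\pi_u(\cdot\,|E)$. In particular, $F_E$ is $1$-Lipschitz.

\medskip\noindent\emph{Step 1: the depth of the bottleneck.}
By Lemma~\ref{lem:cube}, for large $n$ there are a cube, a field $u^0$ and a
partition of $\Omega$ into non-empty sets $A_0,A_1$ such that
\[
V(\pi_{u^0},A_0)\ge2e^{4\eps n}\sum_jV_j(\pi_{u^0},A_0).
\]
From each edge joining $A_0$ to $A_1$, select an endpoint of smaller
$\pi_{u^0}$-mass. Let $S$ be the set of selected points. Every path from $A_0$ to
$A_1$ meets $S$. By \eqref{eq:edges}, the sum of the $V_j$ is at least
$\pi_{u^0}(S)/2$, while $V\le\min_k\pi_{u^0}(A_k)$. Hence the function
\[
\Delta(u)=\min_{k=0,1}F_{A_k}(u)-F_S(u)
\]
satisfies $\Delta(u^0)\ge4\eps$.

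On the other hand, for every $u$,
\begin{equation}\label{eq:strong}
\Delta(u)\le\frac1n\sum_i\ln\big(1+e^{b-2|u_i|}\big)
\le\frac{e^b}n\sum_ie^{-|u_i|}.
\end{equation}
Indeed, choose $z\in\Omega$ with $u_iz_i=|u_i|$ for all $i$, and choose $k$ with
$z\notin A_k$. A shortest path from $x\in A_k$ to $z$ meets $S$ at some point $y$.
Then $x$ arises from $y$ by flipping a set $I$ of coordinates on which $y$ agrees
with $z$. So
\[
\varphi(x)e^{n\ip ux}\le\varphi(y)e^{n\ip uy}\prod_{i\in I}e^{b-2|u_i|}.
\]
The pair $(y,I)$ determines $x$, and summing over all pairs proves
\eqref{eq:strong}.

\medskip\noindent\emph{Step 2: a modification of $F_S$.}
Let $g(s)=1/(1+e^s)$ and $\omega(s)=e^s(1+\eps g(s))$, and set
\[
G(u)=\frac1n\ln\sum_{x\in S}\varphi(x)\prod_i\omega(u_ix_i),
\qquad\text{so that}\quad F_S\le G\le F_S+\eps .
\]
We have $g'(s)\le-e^{-|s|}/4$ and $|g''|\le|g'|$. For $0<\theta\le1$, Jensen's
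inequality and $\bE|\theta+\sqrt\theta\,\xi_1|\le2$ give
\[
\frac{\rd}{\rd\theta}\bE g(s+\theta+\sqrt\theta\,\xi_1)
=\bE\big(g'+\tfrac12g''\big)(s+\theta+\sqrt\theta\,\xi_1)
\le-\frac{e^{-|s|-2}}8\le-\frac{e^{-|s|}}{60}.
\]
As $1+\eps g\le2$, it follows that
\[
\bE\,\omega(s+\sqrt t\,\xi_1)
=e^{s+t/2}\big(1+\eps\,\bE g(s+t+\sqrt t\,\xi_1)\big)
\le\omega(s)\exp\Big\{\frac t2-\frac{\eps t}{120}e^{-|s|}\Big\}.
\]
Multiplying over the coordinates bounds $\bE e^{nG(u+\sqrt t\xi)}$. For
$m\in\bR^n$, the law of $tm+\sqrt t\,\xi$ has divergence $nt\|m\|^2/2$ from that
of $\sqrt t\,\xi$. The Gibbs inequality
$\bE_\nu f\le\ln\bE_{\nu'}e^f+\KL(\nu\|\nu')$ therefore yields
\begin{equation}\label{eq:super}
\bE G(u+tm+\sqrt t\,\xi)-G(u)\le\frac t2\big(1+\|m\|^2\big)
-\frac{\eps t}{120\,n}\sum_ie^{-|u_i|}.
\end{equation}

\medskip\noindent\emph{Step 3: choice of the field.}
For $u,v\in\bR^n$ define
\[
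\Theta(u,v)=\min_kF_{A_k}(u+v)-G(u)-\frac{\|v\|^2}{2\eps}.
\]
The Lipschitz property gives $\Theta(u,v)\le\Delta(u)+\eps/2$. Thus $\Theta$ is
bounded above, by \eqref{eq:strong}. Also $\Theta(u^0,0)\ge3\eps$. From now on,
fix $u$ and a maximiser $v$ of $\Theta(u,\cdot)$ such that
$\Theta(u,v)\ge\sup\Theta-t^2$. Then $\Delta(u)\ge\eps$. By \eqref{eq:strong},
the term subtracted in \eqref{eq:super} is at least $\delta t$.

Let $\pi=\pi_{u+v}$, $\pi^k=\pi(\cdot\,|A_k)$ and $m=v/\eps$. The first-order
condition in $v$ says that $m$ is a convex combination of the means of those
$\pi^k$ for which $F_{A_k}(u+v)$ is minimal. Hence $m\in[-1,1]^n$, and
\begin{equation}\label{eq:balance}
\pi(A_0)=\pi(A_1)=\tfrac12\quad\text{unless $m$ is the mean of $\pi^0$ or of
$\pi^1$.}
\end{equation}
For a probability measure $\sigma$ on $\Omega$, put
\[
\Lambda_\sigma(y)=\frac1n\ln\bE_\sigma e^{n\ip y{x-m}},
\qquad\Lambda_k=\Lambda_{\pi^k}.
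\]
Then $F_{A_k}(u+v+y)=F_{A_k}(u+v)+\ip ym+\Lambda_k(y)$. So the inequality
$\Theta(u+\zeta,v+w)\le\Theta(u,v)+t^2$ implies, for all $w,\zeta\in\bR^n$,
\begin{equation}\label{eq:master}
\min_k\Lambda_k(w+\zeta)\le\frac{\|w\|^2}{2\eps}+G(u+\zeta)-G(u)-\ip\zeta m+t^2 .
\end{equation}

\medskip\noindent\emph{Step 4: two consequences of \eqref{eq:master}.}
Let $\eta=16t/\delta$. For $\Gamma\subset\Omega$ define
\[
\cK_k(\Gamma)=\big\{\bE_\nu x-m:\ \nu(\Gamma)=1,\
\KL(\nu\|\pi^k)\le\eta n\big\},\qquad\cK_k=\cK_k(\Omega),
\]
where $\nu$ ranges over probability measures. By the Gibbs inequality,
\begin{equation}\label{eq:gibbs}
\Lambda_k(y)\ge\ip ya-\eta\qquad(a\in\cK_k,\ y\in\bR^n).
\end{equation}
Take $a\in\cK_0$ and $a'\in\cK_1$, and let $d$ be the point of least norm on the
segment $[a,a']$. Both $\ip da$ and $\ip d{a'}$ are at least $\|d\|^2$. Using
\eqref{eq:master} with $\zeta=0$ and $w=\eps d$, we find
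$\eps\|d\|^2/2\le\eta+t^2$. Thus
\begin{equation}\label{eq:segment}
\operatorname{dist}\big(0,[a,a']\big)=O(\sqrt t)
\qquad(a\in\cK_0,\ a'\in\cK_1).
\end{equation}

Next let $w$ be deterministic with $\|w\|\le2\eta/R_2$, so that $\|w\|=O(t)$.
Apply \eqref{eq:master} to $w-tm$ and $\zeta=tm+\sqrt t\,\xi$, take expectations,
and use \eqref{eq:super}. With $T=\frac t2(1-\|m\|^2)$, this gives
\[
\bE\min_k\Lambda_k(w+\sqrt t\,\xi)\le T-\delta t+O(t^2).
\]
Each map $\xi\mapsto\Lambda_k(w+\sqrt t\,\xi)$ is $2\sqrt{t/n}$-Lipschitz for the
usual Euclidean norm. By the Gaussian Poincar\'e inequality, exchanging $\bE$ and
$\min$ costs at most $4\sqrt{t/n}$, which is at most $t^2$ for large $n$. Hence
\begin{equation}\label{eq:upper}
\min_k\bE\Lambda_k(w+\sqrt t\,\xi)\le T-\delta t+O(t^2).
\end{equation}

\medskip\noindent\emph{Step 5: a lower bound near the centre.}
Suppose that $\pi^k(\Gamma)\ge e^{-t^2n}$ and that all elements of
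$\cK_k(\Gamma)$ have norm at most $\delta/4$. We show that
$\sigma=\pi^k(\cdot\,|\Gamma)$ satisfies
\begin{equation}\label{eq:lower}
\bE\Lambda_\sigma(\sqrt t\,\xi)\ge T-\delta t/2 .
\end{equation}
For $0<s\le t$, let $\sigma_s$ be the probability measure proportional to
$\sigma(x)e^{n\sqrt s\ip\xi x}$, and let $m_s$ be its mean. Since $x_i^2=1$,
Gaussian integration by parts gives
\[
\bE\sqrt s\,\ip\xi{m_s-m}=s\,\bE\big(1-\|m_s\|^2\big),\qquad
\frac{\rd}{\rd s}\bE\Lambda_\sigma(\sqrt s\,\xi)
=\frac12\bE\big(1-\|m_s\|^2\big)\ge0 .
\]
Therefore
$\frac1n\KL(\sigma_s\|\sigma)=\sqrt s\ip\xi{m_s-m}-\Lambda_\sigma(\sqrt s\,\xi)$
has expectation at most $s$. It follows that
$\bE\KL(\sigma_s\|\pi^k)\le(s+t^2)n\le2tn$. By Markov's inequality,
$m_s-m\in\cK_k(\Gamma)$ with probability at least $1-\delta/8$. Since always
$\|m_s-m\|\le2$, we get $\bE\|m_s-m\|\le\delta/2$. Finally,
$\|m_s\|^2\le\|m\|^2+2\|m_s-m\|$, and integrating the derivative over $(0,t]$
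proves \eqref{eq:lower}.

\medskip\noindent\emph{Step 6: separation.}
Let $R\in\{R_1,R_2\}$ and $e\in[-1,1]^n$. We claim that, if $\ip ea\ge R$ for
some $a\in\cK_k$, then
\begin{equation}\label{eq:separate}
\pi^{1-k}(\Gamma)<e^{-t^2n},\qquad\text{where }
\Gamma=\big\{x:\ \ip e{x-m}\ge-\delta^2R/128\big\}.
\end{equation}
Suppose not, and take any $a'\in\cK_{1-k}(\Gamma)$. By \eqref{eq:segment}, there
is $\lambda\in[0,1]$ such that $d=\lambda a+(1-\lambda)a'$ has norm $O(\sqrt t)$.
Since $\ip ed\ge\lambda R-\delta^2R/128$, we have
$\lambda\le\delta^2/128+O(\sqrt t)$. As $\|a-a'\|\le2$, for small $t$,
\[
\|a'\|\le\|d\|+2\lambda\le\delta^2/64+O(\sqrt t)\le\delta/4 .
\]
So Step 5 applies to $\sigma=\pi^{1-k}(\cdot\,|\Gamma)$. Take $w=(2\eta/R)e$. On
$\Gamma$ we have $\ip w{x-m}\ge-\delta t/4$, and hence
\[
\bE\Lambda_{1-k}(w+\sqrt t\,\xi)
\ge-t^2-\frac{\delta t}4+\bE\Lambda_\sigma(\sqrt t\,\xi)
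\ge T-\frac{3\delta t}4-t^2 .
\]
By \eqref{eq:gibbs}, also
$\bE\Lambda_k(w+\sqrt t\,\xi)\ge\ip wa-\eta\ge\eta\ge T$. For small $t$ these two
bounds contradict \eqref{eq:upper}. This proves the claim.

\medskip\noindent\emph{Step 7: conclusion.}
If all elements of $\cK_0\cup\cK_1$ had norm at most $\delta/4$, then
\eqref{eq:lower} with $\Gamma=\Omega$ would contradict \eqref{eq:upper} with
$w=0$. After relabelling, there is thus $a\in\cK_0$ with $\|a\|>\delta/4$. Put
$e=a/2\in[-1,1]^n$ and $\ell(x)=\ip e{x-m}$. Then $\ip ea\ge R_1$, so
\eqref{eq:separate} gives
\[
\pi^1(\ell\ge-2R_2)<e^{-t^2n}.
\]
Since $|\ell|\le2$, we get $\bE_{\pi^1}\ell\le-R_2$ for large $n$. The vector
$\bE_{\pi^1}x-m$ belongs to $\cK_1$. Applying \eqref{eq:separate} to it, with
$-e$ and $R_2$, gives
\[
\pi^0(\ell\le\tau)<e^{-t^2n}.
\]
For large $n$ we now have $\bE_{\pi^1}\ell<0<\bE_{\pi^0}\ell$. Neither mean equals
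$m$, so $\pi=(\pi^0+\pi^1)/2$ by \eqref{eq:balance}. As $\tau\le2R_2$, the last
two displays give \eqref{eq:gap} with $c=t^2$.
\end{proof}

\subsection{From a Half-Space to a Pair of Hypotheses}\label{sec:completion}

\begin{lemma}[Construction of hypotheses]\label{lem:hyp}
Let $\varphi_n$ have sensitivity $b$. Let $r$ be a product probability measure
whose support is a cube, and let $\pi=\varphi_nr/Z$ with $Z=\bE_r\varphi_n$. Let
$\ell(x)=\ip e{x-m}$ with $e,m\in[-1,1]^n$. Suppose that, for some $\tau>0$,
\[
\theta:=\min\{\pi(\ell\ge\tau),\pi(\ell\le-\tau)\}\ge e^{-n}.
\]
Then there are product hypotheses whose support is this cube, with
$|\ln(p_i/q_i)|\le4(b+3)/\tau$, such that
\[
\frac{L_n^*}{\rho_n}\le\frac{\pi(|\ell|<\tau)+e^{-\tau n}}{\theta}.
\]
If $r_i,e_i,m_i$ depend on neither $i$ nor $n$, the same can be arranged for
$\bP_i,\bQ_i$.
\end{lemma}

\begin{proof}
Let $N(s)=\frac1n\ln\bE_re^{ns\ell}$. From $|\ell|\le2$ we get $N(\pm1)\le2$.
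From $r\ge e^{-bn}\pi$ we get $N(s)\ge|s|\tau-b-1$. Hence $N(s)=2$ has solutions
$s_+\ge1$ and $s_-\le-1$ of modulus at most $(b+3)/\tau$. Take the ones of least
modulus. Then
\[
re^{n(s_+\ell-2)}\qquad\text{and}\qquad re^{n(s_-\ell-2)}
\]
are product probability measures, and we use them as $H_0$ and $H_1$. The
function $\ln(p_i/q_i)$ equals $(s_+-s_-)e_ix_i$ plus a constant. It cannot be
positive at both points or negative at both points. So its modulus is at most
$2(s_+-s_-)$. Moreover,
\[
L_n^*\le Ze^{-2n}\,\bE_\pi e^{-n|\ell|},\qquad
\rho_n(\alpha)=Ze^{-2n}\,\bE_\pi e^{n(\alpha s_++(1-\alpha)s_-)\ell}
\ge Ze^{-2n}\theta,
\]
which gives the bound on the ratio. In the case described last, the function $N$
does not depend on $n$, and hence neither do $s_\pm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
For uniformly overlapping hypotheses, Lemma~\ref{lem:kappa} with $f_i\equiv1$
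gives $\inf_n\kappa_n>0$. So (i) implies (ii) by Theorem~\ref{thm:bound}. If
$|\ln(p_i/q_i)|\le C$, then $\int\min\{p_i,q_i\}\,\rd\mu\ge e^{-C}$. So (ii)
implies (iii).

If (i) fails, there is $\eps\in(0,1]$ with $\cB(\varphi_n)\ge5\eps n$ for
infinitely many $n$. For large such $n$, Proposition~\ref{prop:loc} and
Lemma~\ref{lem:hyp} give hypotheses as in (iii) with
\[
L_n^*\le3\big(e^{-cn}+e^{-\tau n}\big)\rho_n .
\]
For the remaining $n$, use any fixed i.i.d.\ pair with a common two-point
support. The resulting sequence violates \eqref{eq:main}.
\end{proof}

\section{Examples and Applications}\label{sec:examples}

Below, an \emph{i.i.d.\ pair} means $\bP_i=\bP$ and $\bQ_i=\bQ$, where $\bP,\bQ$
do not depend on $n$ and are not mutually singular.

\subsection{Pair Interactions on Graphs}\label{sec:graphs}

Let $G_n$ be graphs on $\{1,\dots,n\}$ with degrees at most $d$. Consider the
weights
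\begin{equation}\label{eq:pair}
\varphi_n(x)=\exp\sum_{\{i,j\}\in G_n}K_{ij}(x_i,x_j),\qquad|K_{ij}|\le K,
\end{equation}
which have sensitivity $2Kd$. The \emph{cutwidth} $w_n$ of $G_n$ is the minimum,
over orderings of the vertices, of the largest number of edges joining an initial
segment to its complement.

\begin{proposition}[Cutwidth criterion]\label{prop:graph}
The weights \eqref{eq:pair} satisfy $\cB(\varphi_n)\le12Kw_n$. The asymptotic
\eqref{eq:main} holds for all $K$, all such weights and all i.i.d.\ pairs if and
only if $w_n=o(n)$.
\end{proposition}

\begin{proof}
The first assertion uses the path argument of \cite{BKMP}. Number the vertices in
an optimal order, and let $\pi$ be a probability measure of the form
$\varphi_nr$. Let $\pi^{(j)}$ be the corresponding probability measure after the
edges $\{i,i'\}$ with $i\le j\le i'$ are deleted. There are at most $2w_n$ of
them, so $e^{-4Kw_n}\le\rd\pi/\rd\pi^{(j)}\le e^{4Kw_n}$. Under $\pi^{(j)}$ the
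blocks $x_{<j}$, $x_j$, $x_{>j}$ are independent.

For samples $x,y$ put $z^j=(y_{\le j},x_{>j})$, and let $E_j$ be the event
$\{z^{j-1}\in A,\ z^j\notin A\}$. If $x\in A$ and $y\notin A$, some $E_j$ occurs.
Independence of the blocks gives
$(\pi^{(j)}\otimes\pi^{(j)})(E_j)=V_j(\pi^{(j)},A)$. Hence
\[
V(\pi,A)\le\sum_j(\pi\otimes\pi)(E_j)
\le e^{8Kw_n}\sum_jV_j(\pi^{(j)},A)\le e^{12Kw_n}\sum_jV_j(\pi,A).
\]
Sufficiency of $w_n=o(n)$ now follows from Theorem~\ref{thm:iff}.

Conversely, let $w_n\ge\eps n$ for infinitely many $n$. A \emph{bisection} splits
a set into two parts whose sizes differ by at most one. If every vertex set had a
bisection cutting at most $\eps'n$ of its edges, then $k$ rounds of bisection
would give $w_n\le2^k\eps'n+d\lceil n2^{-k}\rceil$. For suitable $k$ and
$\eps'>0$, this is less than $\eps n$ when $n$ is large. So for infinitely many
$n$ there is a vertex set $U$ all of whose bisections cut more than $\eps'n$
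edges.

Take $K_{ij}=-(2/\eps')\one\{x_i\ne x_j\}$ on the edges inside $U$, and $K_{ij}=0$
on the others. Label two points of $\cX$ by $\pm1$, and let
$\bP(y)=\bQ(-y)=e^y/(2\cosh1)$ for $y=\pm1$. Let $\pi$ be the probability measure
proportional to $\varphi_n$ on $\{-1,1\}^n$. Write $M=\sum_ix_i$ and
$M_U=\sum_{i\in U}x_i$. By symmetry and convexity $\rho_n=\rho_n(1/2)$, so
$L_n^*/\rho_n=\bE_\pi e^{-|M|}$.

If $|M_U|\le\eps'n/d$, then flipping at most $\eps'n/(2d)$ signs produces a
bisection of $U$. Thus at least $\eps'n/2$ edges in $U$ join opposite signs, and
$\varphi_n\le e^{-n}$. This event therefore has $\pi$-probability at most
$(2/e)^n$. Outside it, $|M|\le\eps'n/(2d)$ forces $|M-M_U|\ge\eps'n/(2d)$. The
signs outside $U$ are independent and uniform, so this is exponentially unlikely
by Hoeffding's inequality. Hence $L_n^*/\rho_n$ is exponentially small along the
subsequence.
\end{proof}

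For nearest-neighbour weights on a chain, the remainder in \eqref{eq:main} is
thus $O(\ln n)$. On a cubic box in $\mathbb Z^k$ with $k\ge2$, it is
$O(n^{1-1/k})$. This holds for every $K$, including values at which phases
coexist.

\subsection{Weak Interactions of Any Order}

For a positive weight put $J_{ii}=0$ and, for $i\ne j$,
\[
J_{ij}=\frac14\sup\Big|\ln\frac{\varphi_n(x)\varphi_n(x^{ij})}
{\varphi_n(x^i)\varphi_n(x^j)}\Big|.
\]
Here $x^i$ and $x^j$ arise from $x$ by changing coordinate $i$ or $j$, and
$x^{ij}$ by making both changes. The matrix $J$ is zero for a factorised weight.

\begin{corollary}[Dobrushin regime]\label{cor:dob}
If $J$ is finite with spectral radius $\beta<1$, then
\[
\frac{(1-\beta)\kappa_n}{4n}\,\rho_n\le L_n^*\le\rho_n .
\]
\end{corollary}

\begin{proof}
We use Wu's Poincar\'e inequality \cite[Theorem~2.1]{Wu}. For a positive
probability measure $\pi$ on a cube, let $c_{ij}$ be the largest change, in total
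variation, of the conditional law of $x_i$ when $x_j$ alone is altered. If
$(c_{ij})$ has spectral radius at most $\beta<1$, then
$(1-\beta)\operatorname{Var}_\pi f\le
\sum_j\bE_\pi\operatorname{Var}_\pi(f\,|\,x_{-j})$ for all $f$.

Under $\pi_u$, altering $x_j$ changes the conditional log-odds of $x_i$ by at
most $4J_{ij}$. The logistic function is $\frac14$-Lipschitz, so
$c_{ij}\le J_{ij}$. Lemma~\ref{lem:cube} gives $\cB(\varphi_n)\le-\ln(1-\beta)$,
and Theorem~\ref{thm:bound} applies.
\end{proof}

\subsection{Weights Depending on a Sample Mean}\label{sec:mean}

Let $h:\cX\to[-1,1]$ be Borel and take both values $\pm1$. Let
$\Psi:[-1,1]\to\bR$ be Lipschitz. The weights
\[
\varphi_n(x)=\exp\{n\Psi(\bar h)\},\qquad\bar h=\frac1n\sum_ih(x_i),
\]
satisfy Assumption~\ref{ass:sens}. Put
$\mathcal I(s)=\frac{1+s}2\ln(1+s)+\frac{1-s}2\ln(1-s)$.

\begin{proposition}[Convexity criterion]\label{prop:mean}
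The following are equivalent.
\begin{itemize}
\item[(i)] $\mathcal I-\Psi$ is convex on $[-1,1]$.
\item[(ii)] $\cB(\varphi_n)=o(n)$.
\item[(iii)] The asymptotic \eqref{eq:main} holds for all i.i.d.\ pairs.
\end{itemize}
\end{proposition}

\begin{proof}
Assume (i), and suppose that (ii) fails. For infinitely many $n$,
Proposition~\ref{prop:loc} gives $\pi=\varphi_nr/Z$ and $\ell$ satisfying
\eqref{eq:gap}, where $r$ is a product probability measure on a cube. For a
product probability measure $\nu$ on this cube, define
\[
\mathcal F(\nu)=\sum_i\KL(\nu_i\|r_i)-n\Psi(\bE_\nu\bar h)+\ln Z .
\]
Split $[-1,1]$ into $n$ equal intervals. For each sign there is an event
$\Gamma_\pm\subset\{\pm\ell\ge\tau\}$, of $\pi$-probability at least $1/(3n)$, on
which $\bar h$ stays in one interval. Let $\nu^\pm$ be the product of the
marginals of $\pi(\cdot\,|\Gamma_\pm)$. Superadditivity of the divergence from a
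product measure gives
\[
\mathcal F(\nu^\pm)\le\KL\big(\pi(\cdot\,|\Gamma_\pm)\,\|\,\pi\big)+O(1)
\le\ln(3n)+O(1).
\]
Let $\nu$ be the product of $\nu_i=\lambda\nu_i^++(1-\lambda)\nu_i^-$, with
$\lambda\in(0,1)$ chosen so that $\bE_\nu\ell=0$.

Let $W$ be a random sign, positive with probability $\lambda$, and let $Y_i$ have
law $\nu_i^W$ given $W$. Then
\[
\lambda\KL(\nu_i^+\|r_i)+(1-\lambda)\KL(\nu_i^-\|r_i)-\KL(\nu_i\|r_i)
\]
is the mutual information between $W$ and $Y_i$. Choose $i$ uniformly, and then
draw a random sign with mean $h(Y_i)$. By data processing, the average of these
informations over $i$ is at least the information between $W$ and that sign,
namely
\[
\lambda\mathcal I(\bE_{\nu^+}\bar h)+(1-\lambda)\mathcal I(\bE_{\nu^-}\bar h)
-\mathcal I(\bE_\nu\bar h).
\]
By (i), this is at least the same expression with $\Psi$ in place of
$\mathcal I$. Hence
$\mathcal F(\nu)\le\lambda\mathcal F(\nu^+)+(1-\lambda)\mathcal F(\nu^-)$.

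Under $\nu$, both $\bar h$ and $\ell$ have variance at most $1/n$. Consequently,
$\KL(\nu\|\pi)\le\mathcal F(\nu)+O(\sqrt n)\le O(\sqrt n)$ and
$\nu(|\ell|<\tau)\to1$. But \eqref{eq:gap} gives
$\KL(\nu\|\pi)\ge cn\,\nu(|\ell|<\tau)-\ln2$, a contradiction. So (i) implies
(ii). By Theorem~\ref{thm:iff}, (ii) implies (iii).

Finally, suppose that $\Phi=\mathcal I-\Psi$ is not convex. Choose $m\in(-1,1)$
at which $\Phi$ exceeds its convex envelope, and let $u$ be the slope of the
envelope there. The function $\Phi_u(s)=\Phi(s)-us$ attains its minimum on both
sides of $m$, but not at $m$. Take two points of $\cX$ with $h=\pm1$, and give
them $r_i$-probabilities proportional to $e^{\pm u}$. By Stirling's formula,
uniformly over the possible values $s$ of $\bar h$,
\[
\pi(\bar h=s)=\exp\{-n(\Phi_u(s)-\min\Phi_u)+o(n)\}.
\]
For $\ell=\bar h-m$ and small fixed $\tau$, we thus have $\theta=e^{-o(n)}$ in
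Lemma~\ref{lem:hyp}, while $\pi(|\ell|<\tau)$ is exponentially small. That lemma
gives an i.i.d.\ pair violating \eqref{eq:main}.
\end{proof}

\begin{example}[Curie--Weiss weight and sharpness]\label{ex:CW}
Let $\cX=\{-1,1\}$, $M=\sum_ix_i$ and $\varphi_n=\exp\{\beta M^2/(2n)\}$ with
$\beta>0$. Since $\mathcal I''(s)=1/(1-s^2)$, the asymptotic \eqref{eq:main}
holds for all i.i.d.\ pairs exactly when $\beta\le1$. Here $J_{ij}=\beta/n$ for
$i\ne j$, so the threshold in Corollary~\ref{cor:dob} cannot be raised.

Now take $\bP(y)=\bQ(-y)=e^{\beta y/2}/z$, where $z=2\cosh(\beta/2)$. Each sample
contributes at most $z^{-n}$ to $L_n^*$, because $M^2/n\le|M|$. For each
$\alpha$, one of the two constant samples contributes at least
$e^{\beta n/2}z^{-n}$ to $\rho_n(\alpha)$. Therefore
\[
\ln(\rho_n/L_n^*)\ge n(\beta/2-\ln2).
\]
On the other hand, $\cB(\varphi_n)\le\beta n/2$ by Lemma~\ref{lem:basic}, and
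$\inf_n\kappa_n>0$. Since $\beta$ can be arbitrarily large, the factor
$e^{-\cB(\varphi_n)}$ in \eqref{eq:bound} cannot be replaced by
$e^{-\lambda\cB(\varphi_n)}$ for any $\lambda<1$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

The weighted Chernoff information determines the optimal loss up to the factor
$4ne^{\cB(\varphi_n)}/\kappa_n$, whatever the weight. For weights of bounded
sensitivity, it gives the correct exponent for all uniformly overlapping product
hypotheses exactly when the barrier is sublinear. Factorised weights have barrier
zero. For general weights $D^{\rw}_{C,n}$ is an $n$-letter quantity, and we make
no claim that it converges.

\subsection*{Open Problems}
\begin{itemize}
\item[(a)] \emph{Smaller scales.} Theorem~\ref{thm:iff} compares the barrier with
the worst value of $\ln(\rho_n/L_n^*)$ only at scale $n$. Are they comparable at
scales between $\ln n$ and $n$?
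\item[(b)] \emph{Hard constraints.} Theorem~\ref{thm:bound} allows zeros of the
weight, but the proof of necessity does not. A criterion for such weights
presumably requires updates of several coordinates at once.
\end{itemize}

\end{document}
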